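# Intrinsic Decentralized Stochastic Riemannian Optimization from Arbitrary Initial States: Polynomial Time Is Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for intrinsic decentralized optimization in positive curvature are usually proved with all agents confined to one small convex set. We give a global, non-asymptotic analysis of stochastic Riemannian diffusion on a class of compact symmetric spaces that includes the spheres of dimension at least two, the complex Grassmannians and $\mathrm{SU}(m)$. The initial states, the connected network and the initial step size are arbitrary, the objectives are nonconvex, and the gradient noise is nondegenerate. After a transient that is polynomial in all parameters, including the dimension, the consensus error is $\mathcal O(1/T)$. The method then finds approximate second-order stationary points, with mean squared gradient norm $\mathcal O(1/\sqrt{nT})$ for $n$ agents. In particular, it solves distributed PCA globally. A polynomial transient is unavoidable. On the two-sphere we construct networks with constant spectral gap that stay far from consensus for $n^{\Omega(1)}$ iterations under all perturbations of inverse-polynomial size.

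## I. Introduction

We study the problem
$$\min_{x\in\mathcal M} f(x):=\frac1n\sum_{i=1}^n f_i(x)$$
on a compact $d$-dimensional Riemannian manifold $\mathcal M$. Agent $i$ samples gradients of $f_i$ and exchanges points of $\mathcal M$ with its neighbors. The standard example is distributed principal component analysis (PCA).

Extrinsic methods average in an ambient space [6]. Intrinsic methods use the geodesic consensus step of Tron, Afsari and Vidal [2], which was combined with gradient steps in [3], [4]. Nguyen and Uribe [1] analyzed this combination with step sizes $\eta_0/\sqrt t$ and obtained an $\mathcal O(1/T)$ consensus error. They assume a common starting point, a small $\eta_0$, and that every iterate lies in a convex set of diameter less than $\pi/(2\sqrt{K_{\max}})$. The later analysis [5] covers nonconvex objectives, also on a convex domain.

The practical message of [1], drawn from PCA experiments, is that large initial steps help. Indeed, the usual bound for this schedule gives a linear speedup only when $\eta_0$ is of order $\sqrt n$. Such steps can scatter the agents over the whole manifold, even from a common start. We ask whether the network recovers, and how long this takes.

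The closest global results are qualitative. Extrinsic consensus flows converge from almost every state on spheres [7] and on most Stiefel manifolds [8]. Markdahl [9] showed that a locally shortest closed curve obstructs intrinsic consensus. Kajigaya [10] excluded nonconstant stable discrete harmonic maps, that is, stable equilibria other than consensus, on several homogeneous spaces. Polynomial bounds for escaping saddle points [14]–[16] require a Lipschitz Hessian, and the avoidance theorem of [17] concerns smooth functions and gives no rate. These results do not cover intrinsic consensus, whose update is discontinuous at the cut locus and has unbounded derivatives near it.

In this work, we show that the unmodified algorithm recovers in polynomial time and then attains the rate of centralized mini-batch SGD. We also show that the spectral gap, which governs Euclidean consensus and the local theory, does not govern the recovery time.

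Section II states the results and Section III proves them. Section IV applies them to PCA, and Section V discusses their limits.

## II. Algorithm and Results

Starting from arbitrary $x_1^1,\dots,x_n^1\in\mathcal M$, each agent runs the updates of [1]:
$$y_i^{t+1}=\exp_{x_i^t}(-\eta_t\hat g_i^t),\qquad x_i^{t+1}=\exp_{y_i^{t+1}}\Big(s\sum_{j}w_{ij}\log_{y_i^{t+1}}y_j^{t+1}\Big).$$
Here $\hat g_i^t$ is a stochastic gradient, $\eta_t=\eta_0/\sqrt t$ with $\eta_0>0$, and $s\in(0,1/2]$. The vector $\log_xy$ is the initial velocity of a minimizing geodesic from $x$ to $y$. We write $\bar x^t$ for a Fréchet mean of the $x_i^t$, and $\operatorname{Var}(x^t)=\frac1n\sum_i d^2(x_i^t,\bar x^t)$. Ties are broken measurably.

**Assumption 1 (Network).** The matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic, and its graph is connected. Its smallest positive off-diagonal entry is $w$. Its spectral gap is $\gamma=1-\lambda_2(W)$, which is at least $2w/n^2$.

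**Assumption 2 (Manifold).** $\mathcal M$ is an irreducible, simply connected, compact symmetric space, scaled so that its largest sectional curvature is $1$. Its Ricci constant $\rho$ and its first positive Laplace eigenvalue $\lambda_1$ satisfy $\lambda_1\le2\rho$.

**Remark 1.** Assumption 2 holds for the spheres $S^d$ with $d\ge2$. It holds with equality for the irreducible compact Hermitian symmetric spaces, including all complex Grassmannians. It also holds for $\mathrm{SU}(m)$, $\mathrm{Sp}(m)$ and the quaternionic Grassmannians [12], [13]. By [9], some restriction on $\mathcal M$ is needed.

**Assumption 3 (Objectives).** Each $f_i$ is $C^3$, with second and third covariant derivatives bounded by $L$. We put $\Delta=\max f-\min f$.

**Assumption 4 (Estimators).** Given the past $\mathcal F_t$, the vectors $\hat g_i^t$ are independent, with mean $\operatorname{grad}f_i(x_i^t)$, variance at most $\sigma^2$ and norm at most $G$. Each has a density. In some $\mathcal F_t$-measurable orthonormal basis, each coordinate of $\hat g_i^t$ has conditional density at most $\Lambda$ given the other coordinates.

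Adding independent uniform noise to the coordinates of any bounded unbiased estimator ensures the density conditions. Without noise, the iteration could sit at an equilibrium forever. We measure the size of an instance by
$$Q=n+d+w^{-1}+s^{-1}+\eta_0+\eta_0^{-1}+G+L+\Lambda .$$
Throughout, $C$ and $c$ denote positive **absolute** constants whose values may change.

**Theorem 1 (Global consensus).** Let Assumptions 1–4 hold and let $T\ge Q^C$. For every initial state, with probability at least $1-e^{-\sqrt T}$,
$$\operatorname{Var}(x^t)\le \frac{C\eta_0^2G^2}{s^2\gamma^2\,t}\qquad\text{for all }t\ge T.$$

**Theorem 2 (Optimization).** Under the same hypotheses, let $t$ be uniform on $\{T,\dots,2T-1\}$ and independent of the run. Then
$$\mathbb E\|\operatorname{grad}f(\bar x^t)\|^2\le\Big(\frac{3\Delta}{\eta_0}+\frac{2L\sigma^2\eta_0}{n}\Big)\frac1{\sqrt T}+\frac{Q^C}{T},$$
$$\mathbb P\big(\lambda_{\min}(\operatorname{Hess}f(\bar x^t))\le-T^{-1/100}\big)\le T^{-1/100}.$$

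**Remark 2.** With $\eta_0=\sqrt n$, the leading term is $(3\Delta+2L\sigma^2)/\sqrt{nT}$. This is the linear speedup known in Euclidean space [18]. It uses one communication round per gradient, and neither step size depends on $W$.

In Euclidean space, the initial disagreement decays like $e^{-s\gamma t}$. Near a smooth strict saddle, the escape time is logarithmic in the noise level. One might therefore expect a transient polynomial in $1/\gamma$ and $\log Q$. This is false.

**Theorem 3 (Lower bound).** Let $\mathcal M=S^2$ and $s=1/2$. For arbitrarily large $n$, there are a configuration $x^\circ$ and a matrix $W$ satisfying Assumption 1, with $\gamma\ge c$, $w_{ii}\ge1/4$ and $w\ge n^{-C}$, such that the following holds. If $\max_i d(x_i^1,x_i^\circ)\le n^{-C}$ and $\eta_0G\le n^{-C}$, then every run with $\|\hat g_i^t\|\le G$ satisfies
$$\operatorname{Var}(x^t)\ge2\qquad\text{for all }t\le n^c .$$

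Take $f_i=0$, a fixed noise distribution and $\eta_0=n^{-C}$. Then $Q$ is polynomial in $n$. The worst-case transient is therefore $Q^{\Theta(1)}$, even among networks with constant spectral gap.

## III. Convergence Analysis

Until the proof of Theorem 3, $a\lesssim b$ and $a=O(b)$ mean $|a|\le Q^Cb$, and "$T$ is large" means $T\ge Q^C$.

The sectional curvatures lie in $[0,1]$, so $\rho\ge1$. The theorems of Bonnet–Myers and Lichnerowicz give $\operatorname{diam}\mathcal M\le\pi\sqrt d$ and $\lambda_1\ge1$.

For a tangent vector $v$, put $R_v=R(\cdot,v)v$ and $\theta(v)=\|R_v\|^{1/2}$. Since $R_v=-(\operatorname{ad}v)^2$, the function $\theta$ is a norm, and $\theta(v)\le\|v\|$. The first conjugate point along $r\mapsto\exp(rv)$ occurs at $r=\pi/\theta(v)$.

Crittenden's theorem [19] states that, on a simply connected compact symmetric space, the cut point of each geodesic is its first conjugate point. Hence the injectivity radius is $\pi$, and
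$$\delta(x,y):=\pi-\theta(\log_xy)$$
is a continuous symmetric function that vanishes exactly on cut pairs.

We write $P$ for parallel transport along a minimizing geodesic. On $\mathcal M$ and $\mathcal M^n$, the standard Jacobi field estimates [20] give, for $d(o,p)+\|u\|\le1$,
$$\|\log_o\exp_pu-\log_op-Pu\|\le C\|u\|\,(d(o,p)+\|u\|)^2. \tag{1}$$

Let $\varphi=d^2/2$ and define the disagreement energy
$$U(y)=\sum_{i<j}w_{ij}\varphi(y_i,y_j).$$
Call $y$ *regular* if $\delta>0$ on every edge. The $y_i^t$ have conditionally independent, absolutely continuous laws, and cut loci are null sets. Thus every $y^t$ is almost surely regular. The consensus step is
$$x^t=\exp_{y^t}(-sh^t),\qquad h^t:=\operatorname{grad}U(y^t).$$

We begin with two geometric lemmas.

**Lemma 4.**

1. The function $\delta$ is $1$-Lipschitz in each variable.
2. Along every unit-speed geodesic $r\mapsto y(r)$ of $\mathcal M^n$, the function $U(y(r))-r^2$ is concave.
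3. Where $\delta>0$, we have $\|D_y\log_xy\|\le C/\delta$, $\|\nabla^3\varphi\|\lesssim\delta^{-3}$ and $\operatorname{tr}\operatorname{Hess}_x\varphi\le d$. If also $\delta\le1$, then $\operatorname{tr}\operatorname{Hess}_x\varphi\le d-1/\delta$.

*Proof.* (1) Let $y$ move outside the cut locus of $x$, and put $v=\log_xy$. Write $\dot v=v_0+R(u,v)v$ with $v_0\in\ker R_v$. The second term is tangent to the isotropy orbit of $v$, on which $\theta$ is constant. The differential of $\exp_x$ is $P(\sin\Theta)/\Theta$, where $\Theta=R_v^{1/2}$. Hence $|\dot\theta|\le\|v_0\|\le\|\dot y\|$. Continuity extends the bound across the set $\{\delta=0\}$.

(2) Take any pair $(x,y)$, a minimizing geodesic between them, and end vectors $a,b$. Vary the geodesic by the field that interpolates $a$ and $b$ linearly in a parallel frame. The curvature is nonnegative, so this gives a smooth upper barrier for $\varphi$ with second derivative at most $\|a-Pb\|^2\le2(\|a\|^2+\|b\|^2)$. Sum over the edges and use $\sum_jw_{ij}=1$.

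(3) Solving the Jacobi equation gives
$$\operatorname{Hess}\varphi[(a,b),(a,b)]=\langle a,\Theta\cot\Theta\,a\rangle+\langle Pb,\Theta\cot\Theta\,Pb\rangle-2\Big\langle a,\frac{\Theta}{\sin\Theta}Pb\Big\rangle .$$
The bounds on $D_y\log_xy$ and on the trace follow, since $z\cot z\le1$ on $[0,\pi)$ and $(\pi-\delta)\cot\delta\ge1/\delta$ for $\delta\le1$.

Along a unit-speed curve of pairs, the covariant derivatives of $v$, $R_v$ and $P$ are $O(1/\delta)$. Indeed, $R$ is parallel and the Jacobi field of the variation is $O(1/\delta)$. On $[0,\theta(v)^2]$, the functions $\sqrt z\cot\sqrt z$ and $\sqrt z/\sin\sqrt z$ are $O(1/\delta)$, with derivatives $O(1/\delta^2)$. Scalar Lipschitz bounds transfer to symmetric matrices in the Frobenius norm. Differentiating the formula therefore gives $\|\nabla^3\varphi\|\lesssim\delta^{-3}$. ∎

The next lemma uses the averaging method of Lawson–Simons [11], Howard–Wei [12] and Ohnita [13]. It is a quantitative counterpart of the instability results in [10].

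**Lemma 5.** At every regular $y$,
$$\lambda_{\min}(\operatorname{Hess}U(y))\le-\frac{U(y)^2}{13\,n^2d^3}.$$

*Proof.* Let $F=(F_a)$ list an $L^2$-orthogonal basis of the first eigenspace, with equal norms, and put $V_a=\operatorname{grad}F_a$. By irreducibility, every invariant symmetric 2-tensor is a multiple of the metric. We may therefore scale $F$ to be an isometric immersion. Invariance, integration by parts and Bochner's formula then give
$$\|F\|^2=d/\lambda_1,\qquad\sum_a\|\nabla_vV_a\|^2=(\lambda_1-\rho)\|v\|^2,\qquad\sum_a\langle R_vV_a,V_a\rangle=\rho\|v\|^2 .$$
Let $\alpha:[0,1]\to\mathcal M$ be the geodesic of an edge, with length $\ell>0$ and index form $I$. Then
$$\sum_aI(V_a)=(\lambda_1-2\rho)\ell^2\le0 .$$

The tangential components of the $V_a$ form the unit vector $u=(F\circ\alpha)'/\ell$. Replace $u$ by its affine interpolant $\bar u$, keeping the normal components. The end values are unchanged, and the sum of the index forms drops by
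$$S=\int_0^1\|(u-\bar u)'\|^2=\int_0^1\|u'\|^2-D^2,\qquad D=\|u(1)-u(0)\|.$$
Comparing $u$ and $\bar u$ at the midpoint gives $\sqrt S\ge1-\sqrt{1-D^2/4}\ge D^2/8$. Differentiating $\langle F,u\rangle=0$ gives $\langle F,u'\rangle=-\ell$, so $\|u'\|^2\ge\ell^2/d$. Thus $S+8\sqrt S\ge\ell^2/d$. Since $\ell^2\le\pi^2d$, it follows that $S\ge\ell^4/(100d^2)$.

The Hessian of $\varphi$ is at most the index form of any field with the given end values. Let each $V_a$ act on all agents at once. By Cauchy–Schwarz,
$$\sum_a\operatorname{Hess}U[V_a,V_a]\le-\frac1{100d^2}\sum_{i<j}w_{ij}d^4(y_i,y_j)\le-\frac{8U^2}{100\,nd^2}.$$
Finally, $\sum_a\|V_a\|^2=nd$ on $\mathcal M^n$. ∎

Next we record a global descent inequality and a local contraction estimate. The latter follows the standard local argument, as in [1], [4].

**Lemma 6.**

1. If $t\ge2$ and $\eta_tG\le1$, then $U(x^t)\le U(y^t)$ and
$$U(y^{t+1})\le U(y^t)-\tfrac s4\|h^t\|^2+Cn\eta_t^2G^2/s. \tag{2}$$
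2. If $U(y)\le U_0:=w/(200n)$, then $\operatorname{Var}(y)\le8U(y)/(n\gamma)$ and $\|\operatorname{grad}U(y)\|^2\ge\gamma U(y)/8$.

*Proof.* (1) Since $\theta$ is a norm, $\theta(sh_i^t)\le\pi/2$, so $\delta(y_i^t,x_i^t)\ge\pi/2$. By Lemma 4(1) and (3), $\log_{y_i^t}$ is $C$-Lipschitz along the next gradient step. Hence $y^{t+1}=\exp_{y^t}(-sh^t+r)$ with $\|r\|\le C\sqrt n\,\eta_tG$. Lemma 4(2) gives
$$U(\exp_{y^t}u)\le U(y^t)+\langle h^t,u\rangle+\|u\|^2 .$$
Both claims follow from $s\le1/2$ and Young's inequality.

(2) Cauchy–Schwarz along a path gives $d^2(y_i,y_1)\le2nU/w\le1/100$. Let $z_i=\log_{y_1}y_i$, let $\bar z$ be their mean, and put $o=\exp_{y_1}\bar z$. By curvature comparison,
$$\sum_id^2(y_i,o)\le\sum_i\|z_i-\bar z\|^2\le\frac1\gamma\sum_{i<j}w_{ij}\|z_i-z_j\|^2\le\frac{8U}\gamma .$$
This proves the variance bound.

Fix $o$ and put $V(y)=\sum_i\varphi(y_i,o)$, so that $\|\operatorname{grad}V\|^2\le8U/\gamma$. On the convex ball $B(y_1,1/10)$ we have $\operatorname{Hess}\varphi(\cdot,o)\succeq\frac12I$. Integrating along the edges gives $\langle\operatorname{grad}U,\operatorname{grad}V\rangle\ge U$. Cauchy–Schwarz finishes the proof. ∎

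We use the following fact twice, each time in a saddle-escape argument in the spirit of [14].

**Lemma 7.** Let $z_0=0$ and $z_{k+1}=az_k+b+\xi_k+e_k$, where $a>1$ and $b$ are constants. Suppose that the $\xi_k$ are martingale differences with $|\xi_k|\le B$ and conditional variance at least $\nu^2$. Put $S^2=\sum_{k<\tau}a^{-2k}$. If
$$a^{1-\tau}+\bar e\,\frac a{a-1}<\frac{\nu S}2,$$
then the event $\{|z_\tau|\le1,\ \max_{k<\tau}|e_k|\le\bar e\}$ has probability at most $1-c(\nu/B)^4$.

*Proof.* Let $X=\sum_{k<\tau}a^{-k}(b+\xi_k)$, with mean $m$. Then $\mathbb EX^2\ge m^2+\nu^2S^2$, and Azuma's inequality gives $\mathbb EX^4\le C(m^2+B^2S^2)^2$. By Paley–Zygmund, $|X|\ge\nu S/2$ with probability at least $c(\nu/B)^4$. But $X=a^{1-\tau}z_\tau-\sum_{k<\tau}a^{-k}e_k$, so $|X|<\nu S/2$ on the stated event. ∎

The main step shows that a disagreeing network soon meets a gradient of $U$ that is much larger than the noise. Away from the cut locus, linearization is accurate enough to show this. Near the cut locus, the Hessian is so negative that one noisy step suffices.

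**Proposition 8.** Let $T$ be large, $\kappa=T^{-7/16}$, $\tau=\lceil T^{1/64}\rceil$ and $t\in[T,2T]$. If $U(y^t)\ge U_0$, then
$$\mathbb P\Big(\max_{t\le k\le t+\tau}\|h^k\|\ge\kappa\ \Big|\ \mathcal F_t\Big)\ge Q^{-C}.$$

*Proof.* Put $\delta_0=T^{-1/12}$.

*Case 1: every edge of $y^t$ has $\delta\ge\delta_0$.* By Lemma 5, $H=\operatorname{Hess}U(y^t)$ has a unit eigenvector $e$ with eigenvalue $-\lambda$, where $\lambda\gtrsim1$.

Suppose that $\|h^k\|<\kappa$ throughout the window. All iterates in the window are then within distance $r\lesssim\tau\kappa\lesssim T^{-27/64}$ of $y^t$. On this ball every edge has $\delta\ge\delta_0/2$. Put $z^k=\log_{y^t}y^k$. By (1) and Lemma 4(3),
$$z^{k+1}=(I-sH)z^k+b-\eta_kP\big(\hat g^k-\mathbb E[\hat g^k\mid\mathcal F_k]\big)+O(T^{-19/32}),$$
where $b=-sh^t-\eta_t(\operatorname{grad}f_i(y_i^t))_i$. The largest remainder is $O(r^2\delta_0^{-3})$. Freezing the mean gradient step at time $t$ costs only $O(T^{-1/2}r+\tau T^{-3/2})$.

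Take the inner product with $e$. The noise term is a martingale difference bounded by $B\lesssim T^{-1/2}$. A unit vector has a coordinate of size at least $(nd)^{-1/2}$, and a variable with density at most $\Lambda$ has variance at least $1/(12\Lambda^2)$. So we may take $\nu\gtrsim T^{-1/2}$.

Apply Lemma 7 with $a=1+s\lambda$. Its hypothesis holds because $S\ge1$, $a/(a-1)\lesssim1$, $a^{1-\tau}\le1/T$ and $19/32>1/2$. Our supposition therefore fails with probability at least $Q^{-C}$.

*Case 2: some edge $\{i,j\}$ has $\delta<\delta_0$.* We may assume $\|h^t\|<\kappa$. Then $\delta(y_i^{t+1},y_j^{t+1})\le2\delta_0$ for every value of the noise.

Condition on the new positions of all agents other than $i$. Let $\psi(z)$ be the value of $U$ when agent $i$ is at $\exp_{x_i^t}z$. Here $\|z\|\le\eta_tG$, and the coordinates are those of Assumption 4. By Lemma 4(2), there is $B\lesssim1$ such that $\partial_l\psi-Bz_l$ is nonincreasing along every line in coordinate direction $l$.

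At a regular point, the Hessian $H_i$ of $U$ in the $i$th variable satisfies $H_i\preceq2I$ and $\operatorname{tr}H_i\le d-w/(2\delta_0)$. The coordinate frame satisfies $\frac12I\preceq\sum_l\partial_l\otimes\partial_l\preceq I$. Pairing it with $2I-H_i\succeq0$ gives
$$\sum_lH_i[\partial_l,\partial_l]\le2d-w/(4\delta_0).$$
The Christoffel terms are $O(1)$. Hence there is $A\gtrsim1/\delta_0$ such that, at every regular point, some $l$ has $\partial_l^2\psi\le-A$.

Fix $l$ and a line in that direction. Let $E$ be the set of regular points on the line with $|\partial_l\psi|\le\kappa$ and $\partial_l^2\psi\le-A$. For $p<p'$ in $E$, the monotone function $\partial_l\psi-Bz_l$ drops by at most $2\kappa+2B\eta_tG$ between $p$ and $p'$. It also drops by at least $A\,|E\cap[p,p']|$. Thus $|E|\lesssim\kappa\delta_0$.

The conditional density of $z_l$ is at most $\Lambda/\eta_t$, and $|\partial_l\psi|\le\|h^{t+1}\|$. A union bound over $l$ gives
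$$\mathbb P(\|h^{t+1}\|<\kappa\mid\mathcal F_t)\lesssim\kappa\delta_0T^{1/2}=T^{-1/48},$$
so this probability is at most $1/2$ for large $T$. ∎

**Proof for Theorem 1.** Summing (2) over $[T,2T]$ gives $\sum_t\|h^t\|^2\lesssim1$. Hence only $O(T^{7/8})$ of these times have $\|h^t\|\ge\kappa$.

Choose $m\ge cT^{63/64}$ disjoint windows of $\tau+1$ consecutive times in $[T,2T]$. Call a window successful if it starts with $U(y^t)<U_0$ or contains a time with $\|h^k\|\ge\kappa$. By Proposition 8, the number of successes stochastically dominates a $\operatorname{Bin}(m,Q^{-C})$ variable. For large $T$, Chernoff's bound gives at least $T^{15/16}$ successes with probability at least $1-e^{-3\sqrt T}$. Since $15/16>7/8$, on this event $U(y^t)<U_0$ for some $t\in[T,2T]$.

Whenever $U(y^t)\le U_0$, Lemma 6 gives
$$U(y^{t+1})\le(1-s\gamma/32)\,U(y^t)+Cn\eta_t^2G^2/s .$$
For large $T$, this keeps $U(y^t)\le U_0$ at all later times. For $t\ge4T$, unrolling from time $\lceil t/2\rceil$ gives
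$$U(x^t)\le U(y^t)\le e^{-cs\gamma t}+\frac{Cn\eta_t^2G^2}{s^2\gamma}.$$
Since $G\ge1/(2\Lambda)$, the second term absorbs the first. Apply Lemma 6(2) to $x^t$, and replace $T$ by $\lfloor T/4\rfloor$. ∎

**Proof for Theorem 2.** Let $\mathcal G$ be the event of Theorem 1. If its bound holds at time $k$, then all of $x_i^k$, $y_i^{k+1}$, $x_i^{k+1}$ and $\bar x^{k+1}$ lie within $O(\eta_k)$ of $\bar x^k$. By (1), in normal coordinates at $\bar x^k$, both updates and the Fréchet mean agree with their Euclidean versions up to $O(\eta_k^2)$. Since $W$ is doubly stochastic,
$$\log_{\bar x^k}\bar x^{k+1}=-\eta_k\big(\operatorname{grad}f(\bar x^k)+\zeta^k\big)+O(\eta_k^2), \tag{3}$$
where $\zeta^k=\frac1n\sum_iP(\hat g_i^k-\operatorname{grad}f_i(x_i^k))$. Given $\mathcal F_k$, this vector has mean zero and variance at most $\sigma^2/n$.

Taylor's formula and Young's inequality now give
$$\mathbb Ef(\bar x^{k+1})\le\mathbb Ef(\bar x^k)-\frac{\eta_k}2\,\mathbb E\|\operatorname{grad}f(\bar x^k)\|^2+\frac{L\sigma^2\eta_k^2}{2n}+O(T^{-3/2}) \tag{4}$$
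for $T\le k\le3T$. The event that the bound fails at time $k$ belongs to $\mathcal F_k$, and its contribution $O(e^{-\sqrt T})$ is included in the remainder. Sum over $T\le k<2T$, using $\eta_k\ge\eta_0/\sqrt{2T}$ and $\sum\eta_k^2\le\eta_0^2$. This proves the first claim.

For the second claim, put $u=1/100$, $\tau=\lceil T^{1/2+2u}\rceil$, $r=T^{-1/4+3u}$ and
$$Y_t=\sum_{k=t}^{t+\tau-1}\eta_k\|\operatorname{grad}f(\bar x^k)\|^2 .$$
By (4), $\sum_{t=T}^{2T-1}\mathbb EY_t\lesssim\tau$.

Fix $t$, condition on $\mathcal F_t$, and suppose that $H=\operatorname{Hess}f(\bar x^t)$ has an eigenvalue $-\lambda\le-T^{-u}$. Transport all vectors to $\bar x^t$. Let $\mathcal A$ be the event that $\mathcal G$ holds, that $Y_t\le T^{-1/2+4u}$, and that every partial sum of $\sum_k\eta_kP\zeta^k$ in the window has norm at most $r$. By Doob's inequality, the last condition fails with probability $O(T^{-4u})$.

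On $\mathcal A$, Cauchy–Schwarz gives $\sum_k\eta_k\|\operatorname{grad}f(\bar x^k)\|\lesssim r$. Put $z^k=\log_{\bar x^t}\bar x^k$. Induction using (1) and (3) gives $\|z^k\|\lesssim r$, because the accumulated remainder is $O(T^{2u}r^2)$. Therefore, on $\mathcal A$,
$$z^{k+1}=(I-\eta_tH)z^k-\eta_t\operatorname{grad}f(\bar x^t)-\eta_kP\zeta^k+O(T^{-1/2}r^2).$$
Apply Lemma 7 along the eigenvector, with $a=1+\eta_t\lambda$. Here $\nu\gtrsim T^{-1/2}\gtrsim B$ and $S^2\gtrsim T^{1/2}$, so $\nu S\gtrsim T^{-1/4}$. The left side of the hypothesis is $O(T^ur^2)=O(T^{-0.43})$. Thus $\mathbb P(\mathcal A\mid\mathcal F_t)\le1-Q^{-C}$.

Consequently, with conditional probability at least $Q^{-C}$, either $\mathcal G$ fails or $Y_t>T^{-1/2+4u}$. Markov's inequality gives
$$\mathbb P\big(\lambda_{\min}(\operatorname{Hess}f(\bar x^t))\le-T^{-u}\big)\lesssim T^{1/2-4u}\,\mathbb EY_t+e^{-\sqrt T}.$$
The average over $t$ is $O(T^{-2u})$, which is at most $T^{-u}$ for large $T$. ∎

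Finally, we prove the lower bound. Four large clusters sit at an unstable equilibrium, and a much smaller group of agents stabilizes it by feedback. At prescribed times, these agents pass twice near a cut locus, which amplifies the displacement of the clusters. Each amplification is positive semidefinite, but their product can reverse a coordinate. This property of products of positive matrices is classical; see [21].

**Proof for Theorem 3.** In this proof, $O(\cdot)$ hides only absolute constants. We first fix absolute constants $\chi>0$ and $\Pi\in\mathbb N$, determined in Step 4. We then take $T$ large, $N$ a sufficiently large power of $T$, and $1/\varepsilon$ a sufficiently large power of $N$. We identify $e_1^\perp\subset\mathbb R^3$ with $\mathbb R^2$, with coordinates indexed by $2$ and $3$.

*Step 1: the network.* There are three kinds of agents.

- **Clusters.** Place $N$ agents at each of $\pm e_1,\pm e_2$. Two agents are joined with weight $1/(4N)$ within a cluster, and with weight $1/(8N)$ across clusters at distance $\pi/2$.
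- **Sliders.** Place eight agents on the great circle in $e_1^\perp$. Join each to every agent of the clusters $\pm e_1$ with weight $1/(4N)$. Four sliders rest at $\pm e_2,\pm e_3$. The others have nominal positions $(0,\pm\cos\phi_t,\pm\sin\phi_t)$, where $\phi_t=(1-1/T)^t$. Join the moving sliders with the same second coordinate by weight $1/T$. Put $\omega_t=(\cos\phi_t,\sin\phi_t)$.
- **Triples.** For each $t_k=k\Pi$ with $1\le k\le\lceil T/\Pi\rceil+1$, add an agent $a$ at $e_1$ and agents $b,b'$ at $-e_1$. Join each to every agent of its cluster with weight $1/(2N)$. Give the edges $ab$ and $ab'$ weight $2\varepsilon/\pi$. Join $a$ to the slider $\omega_t$ with weight $4N\varepsilon/\pi$. Join $b$ and $b'$ to the resting sliders with weights in $[\varepsilon,CN\varepsilon]$, chosen in Step 3. Add the three images of this triple under sign changes of coordinates $2$ and $3$.

The diagonal of $W$ makes the row sums equal to one, and $n=4N+O(T)$. Without the triples, the nominal motion is an exact trajectory of the consensus step.

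All diagonal entries are at least $1/4$. The clusters contain a complete bipartite graph with Laplacian gap $1/4$. Each of the other $O(T)$ agents spreads weight at least $1/4$ uniformly over a cluster. The triangle inequality therefore extends the Poincaré inequality to the whole network, and $\gamma\ge c$.

*Step 2: rescaling.* Write each agent's displacement from its nominal position as $\varepsilon u$. Use longitude and latitude for the sliders, and tangent-plane coordinates for the others. Consider the region where $\|u\|_\infty\le N^3$ and where $\|u_a+u_b\|,\|u_a+u_{b'}\|\ge1/N$ for every triple.

By Taylor expansion, the consensus step on this region is
$$u\mapsto\Phi_t(u)+O(N^C\varepsilon),$$
where $\Phi_t$ is affine except for the edges $ab$ and $ab'$. Those edges repel each endpoint from the antipode of the other. With $\operatorname{sg}(v)=v/\|v\|$, the rows of $\Phi_t$ for a triple are
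$$\begin{aligned}u_a^+&=\tfrac34u_a+\tfrac14m_++N\omega_t+\operatorname{sg}(u_a+u_b)+\operatorname{sg}(u_a+u_{b'}),\\ u_b^+&=\tfrac34u_b+\tfrac14m_-+\tfrac14\beta_b+\operatorname{sg}(u_a+u_b),\end{aligned}$$
and likewise for $b'$. Here $m_\pm$ is the mean displacement of the cluster $\pm e_1$. The weights to the resting sliders can produce any vectors $\beta_b,\beta_{b'}$ of norm $O(N)$.

*Step 3: a reference orbit of $\Phi_t$.* Start the clusters and sliders at $u=0$, and start the four copies of each triple symmetrically. By symmetry, the clusters stay at $u=0$, so the triples evolve independently.

Start a triple at $(4N\omega_0,\beta_b,\beta_{b'})$. Define $p_0=4N\omega_0$ and $p_{t+1}=\frac34p_t+N\omega_t$. Then
$$\|u_a^t+u_b^t-p_t-\beta_b\|\le12, \tag{5}$$
and likewise for $b'$. For $1\le t\le2T$, coordinate $3$ of $p_t$ decreases by at least $cN/T$ per step.

Put $K=\sqrt{\chi N}$, $v_1=(\sqrt3/2,1/2)$ and $v_2=(-\sqrt3/2,1/2)$, and let $v_j^\perp$ be a unit normal to $v_j$. We choose the parameters so that
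$$u_a^{t_k}+u_b^{t_k}=v_1^\perp/K,\qquad u_a^{t_k+1}+u_{b'}^{t_k+1}=v_2^\perp/K. \tag{6}$$

To do so, restrict $\beta_b$ and $\beta_{b'}$ to the closed discs of radius $13$ around $-p_{t_k}$ and $-p_{t_k+1}$. By (5), every argument of $\operatorname{sg}$ other than the two in (6) has norm at least $cN/T$. Temporarily replace $\operatorname{sg}(u_a+u_b)$ at time $t_k$ by its intended value $v_1^\perp$. The left sides of (6) then depend continuously on the parameters. By (5), subtracting the residuals of (6) from $(\beta_b,\beta_{b'})$ maps the product of the discs into itself. A Brouwer fixed point satisfies (6), and at that point the replacement changes nothing.

The resulting orbit lies in the region of Step 2, with margin at least $1/N$. We say that the triple *fires* at times $t_k$ and $t_k+1$.

*Step 4: linear stability.* We claim that every product of consecutive Jacobians of $\Phi_t$ along this orbit, for $t\le T$, has norm at most $N^C$.

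The derivative of $\operatorname{sg}$ is $Kv_1v_1^\top$ and $Kv_2v_2^\top$ at the two points in (6). At every other argument it is $O(T/N)$. Divide the perturbation of each triple by $1$ up to time $t_k$, by $K$ at time $t_k+1$, and by $N$ afterwards. Up to an error $O(T/\sqrt N)$ in the $\ell^\infty$ operator norm, the Jacobians become the following ideal system.

- An unfired agent follows $u^+=\frac34u+\frac14m_\pm$. Unfired agents and sliders do not act on the clusters.
- The two firing steps send $(u_a,u_b,u_{b'})$ to $(v,0,v)$, where $v=\chi\,v_2v_2^\top v_1v_1^\top(u_a+u_b)$.
- A fired agent follows $u^+=\frac34u$ and adds $u/4$ to each agent of its cluster.

In this system, deviations from cluster means decay autonomously. So do differences between unfired agents attached to the same cluster. We treat both as inputs.

Let $H=m_++m_-$, and let $Z$ be the sum of the third coordinates of the means of the clusters $\pm e_2$. Let $q$ be the sum over all fired agents. Let $r=u_a+u_b$ for the last triple, which does not fire by time $T$. Up to the inputs,
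$$\begin{gathered}H_2^+=\tfrac78H_2+\tfrac14q_2,\qquad H_3^+=H_3+\tfrac\pi{16}Z+\tfrac14q_3,\qquad Z^+=Z+\tfrac\pi{16}H_3,\\ r^+=\tfrac34r+\tfrac14H,\qquad q^+=\tfrac34q.\end{gathered} \tag{7}$$
The cluster coefficients come from the Hessian formula in Lemma 4 at distance $\pi/2$. In addition, since $\langle v_1,v_2\rangle=-1/2$, the four copies of the $k$th triple together add
$$\chi\operatorname{diag}(3,-1)\,r^{t_k}$$
to $q$ at time $t_k+2$.

This system splits into two blocks. On $(H_2,r_2,q_2)$, the eigenvalues of (7) are $7/8,3/4,3/4$. For any fixed $\chi$, the map over one period therefore contracts when $\Pi$ is large.

On $(H_3,Z,r_3,q_3)$, the matrix $A$ of (7) has eigenvalues $\lambda=1+\pi/16$, $1-\pi/16$, $3/4$ and $3/4$. Right and left eigenvectors for $\lambda$ are
$$\mathsf r=(1,1,\mu,0)^\top,\qquad\mathsf l=\tfrac12(1,1,0,\mu)^\top,\qquad\mu=1/(4\lambda-3).$$
The period map is $A^{\Pi-2}B$, where $B=A^2-\chi\,e_{q}e_{r}^\top$ and $e_q,e_r$ are the coordinate vectors of $q_3,r_3$.

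Choose $\chi=2\lambda^2/\mu^2$, so that $\mathsf l^\top B\,\mathsf r=0$. Since
$$A^{\Pi-2}=\lambda^{\Pi-2}\,\mathsf r\,\mathsf l^\top+O\big((1-\pi/16)^\Pi\big),$$
the square of the period map is $O((1-\pi^2/256)^\Pi)$. Fix $\Pi$ so large that both blocks contract over two periods.

The remaining variables are, in order, the individual triples that have begun to fire, the remaining components of the cluster means, the unfired agents, and the sliders. Each group is driven only by earlier variables, with coefficients $O(T)$. Its own dynamics have bounded products:

- Agents in triples contract by $3/4$, except during their two firing steps.
- Cluster means undergo linear averaging along the equator. The differences between the third coordinates of opposite clusters are preserved.
- Sliders undergo linear averaging along their circle, and contract by $3/4+O(1/T)$ across it.

All products of ideal Jacobians are thus bounded by $T^C$, independently of $N$. When $N$ is a large enough power of $T$, the discrete Gronwall inequality shows that the $O(T/\sqrt N)$ errors at most double this bound. Undoing the rescaling proves the claim.

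*Step 5: the true iteration.* Let $x^\circ$ be the initial configuration of the reference orbit. Suppose that the initial displacements from $x^\circ$ and all gradient steps have length at most $\varepsilon^2$. Let $e_t$ be the deviation of $y^{t+2}$ from the reference orbit at time $t$, in the coordinates $u$. While $\|e_t\|_\infty\le1/(4N)$,
$$e_{t+1}=D\Phi_t\,e_t+O\big(N^C(\varepsilon+\|e_t\|_\infty^2)\big),\qquad e_0=O(\varepsilon).$$
By Step 4 and induction, $\|e_t\|_\infty\le N^C\varepsilon$ for all $t\le T$, provided $1/\varepsilon$ is a large enough power of $N$.

The clusters therefore stay within $o(1)$ of $\pm e_1,\pm e_2$. Every point of $S^2$ has mean squared distance at least $\pi^2/4>2$ from an antipodal pair. Hence $\operatorname{Var}(x^t)\ge2$ for $t\le T$. Finally, $T\ge n^c$ and $\varepsilon^2\ge n^{-C}$. ∎

## IV. Application to Distributed PCA

We return to the example of [1]. Let $f_i(X)=-\operatorname{tr}(A_iX)$, where $A_i$ is the covariance matrix of agent $i$ and $X$ is a rank-$p$ orthogonal projector. The real Grassmannian is not simply connected, so it is subject to the obstruction of [9]. We let $X$ range over the complex Grassmannian instead. This leaves the optimal value unchanged, and Assumption 2 holds.

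**Corollary 9.** Let Assumptions 1, 3 and 4 hold, with $\eta_0=\sqrt n$. Suppose that the $p$th and $(p+1)$st largest eigenvalues of $A=\frac1n\sum_iA_i$ differ by $\Gamma>0$. Let $\beta\in(0,1)$ and $T\ge(Q+\beta^{-1}+\Gamma^{-1})^C$, and draw $t$ as in Theorem 2. From every initial state, with probability at least $1-\beta$,
$$f(\bar x^t)-\min f\le\frac{C(\Delta+L\sigma^2)}{\beta\,\Gamma\sqrt{nT}}.$$

*Proof.* Write $A$ in blocks according to the range and kernel of $X=\bar x^t$. With the normalization of Assumption 2,
$$\|\operatorname{grad}f\|=\|A_{21}\|_F,\qquad2\lambda_{\min}(\operatorname{Hess}f)=\lambda_{\min}(A_{11})-\lambda_{\max}(A_{22}).$$
Apply Theorem 2 and Markov's inequality, noting that $\Delta\ge\Gamma$. With probability at least $1-\beta$,
$$\|A_{21}\|_F^2\le\frac{C(\Delta+L\sigma^2)}{\beta\sqrt{nT}}\le\frac{\Gamma^2}{64},\qquad\lambda_{\min}(\operatorname{Hess}f)\ge-\frac\Gamma8 .$$
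By Weyl's inequality, the block-diagonal part of $A$ has a gap of at least $3\Gamma/4$ after its $p$th eigenvalue. The Hessian bound forces its top $p$ eigenvalues to be those of $A_{11}$.

For any rank-$p$ projector $X'$, put $m=\operatorname{tr}X'_{22}$, so that $m\ge\|X'_{21}\|_F^2$. Then
$$f(X)-f(X')\le-\tfrac34\Gamma m+2\|A_{21}\|_F\sqrt m\le\frac{4\|A_{21}\|_F^2}{3\Gamma}.\qquad∎$$

## V. Discussion and Future Work

On the spaces of Assumption 2, stochastic Riemannian diffusion needs no common starting point, no small initial step and no confinement of its iterates. It reaches consensus in polynomial time and then attains the centralized mini-batch rate. Theorem 3 shows that a good spectral gap does not remove the polynomial transient.

The exponent in our upper bound is large, and we have not tried to match it to the lower bound. The lower bound uses inverse-polynomial weights and step sizes. It would be useful to know whether it persists on unweighted graphs with $\eta_0$ of order one. Proposition 8 also uses the fact that every cut point is a conjugate point. Extending it to pinched or Stiefel manifolds would require control of switches between distinct minimizing geodesics.
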